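# Explicit Hysteresis Equilibria for Consumption Inertia with Heterogeneous Loss Aversion and Common Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study households that value consumption relative to the geometric average of the population and are loss averse toward changes in this relative standard. All risk is common, and so is the discount rate. Risk aversion, relative concern, and loss aversion may have any compactly supported joint distribution that satisfies two inequalities, both automatic when risk aversion is at least one. We construct explicit mean field equilibria in which the log benchmark is a Prandtl–Ishlinskii hysteresis operator of the market shock. The operator and all inaction bands come from a forward system of ordinary differential equations. The construction needs compatible initial data but does not need weak interaction. Under weak interaction, every equilibrium whose log benchmark stays within a bounded distance of its frictionless trend takes the explicit form once the shock has left a fixed interval, whatever the initial wealth and inherited standards. This proves an ordering of revisions known until now only from simulations. If risk aversion and relative concern are common, and the market, the discount rate, and the relative concern are known, one path of the shock and the benchmark in these equilibria identifies the distribution of loss aversion.

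## 1 Introduction

Since Duesenberry (1949), spending has been tied to two reference points, a household's own past and its peers. Jeon (2026) combines them in a mean field game of consumption and investment. Each household values consumption relative to a power of the population's geometric average, called the benchmark. Toward changes in this relative standard it has the intertemporal loss aversion of Choi et al. (2022), so it leaves the standard unchanged while an index stays in a band.

Households that differ in loss aversion revise at different dates. Each revision moves the benchmark, and with it the indices of the others, so every household must forecast the revisions of all the rest. Under aggregate shocks the state is the whole distribution of positions in the bands. The closed forms of Jeon (2026) for common risk avoid this difficulty by giving everybody the same loss aversion. For different coefficients he uses a lattice with one dimension per type, whose convergence is open. His simulations with two types show that the more loss averse type stops revising alone after the first joint revision.

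We give explicit equilibria for an arbitrary number of types, including a continuum. Throughout, risk and the discount rate are common, and preferences satisfy Assumption 1 below, which covers every compactly supported distribution with risk aversion at least one.

Each household has a *width*. It revises only after the market has moved by that width since the relevant peak or trough. By then every household with a smaller width is revising in the same direction, so the part of the state that matters to it is always the same when it raises its standard, and always the same when it cuts. Its optimality conditions reduce to one scalar equation, which involves the revisions only of households with smaller widths. Theorem 1 solves these equations in increasing order of width. Theorem 2 turns the solution into equilibria for compatible initial data, with no requirement that interaction be weak.

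These equilibria describe the eventual behavior from any initial data. Assume the weak interaction condition under which Jeon (2026) proves existence. Theorem 3 shows that every equilibrium whose log benchmark stays within a bounded distance of its frictionless trend takes the explicit form, exactly, after the shock first leaves a fixed interval. The interval does not depend on wealth or inherited standards. After that date the initial data survive only in one multiplicative constant per household.

Three implications follow for the explicit phase. Revisions are nested across households (Corollary 1). The fall in the log benchmark during a market decline that follows a rise of at least equal size is a deterministic convex function of the size of the decline (Proposition 1). Given the market, the discount rate, and a common risk aversion and relative concern, this function determines the distribution of loss aversion (Theorem 4).

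### 1.1 Related Literature

The model and the individual optimality theory that we use are due to Jeon (2026), who builds on Choi et al. (2022) and on the relative preferences of Abel (1990) and Galí (1994). His Theorem E.2 proves synchronization in finite time for groups with common preferences, without weak interaction. His Proposition E.1 shows that synchronization can fail when loss aversion differs. Theorem 3 identifies what replaces it, and our Lemma A.3 adapts his comparison of adjoints to plans that face different prices. In a later version of that paper, Choi and Jeon (2026) construct a local branch of asynchronous equilibria for two groups with the same preferences. Their branch concerns the phase before synchronization and complements our results.

Caballero and Engel (1991) aggregate given bands of heterogeneous widths. Caplin and Leahy (1997) solve an economy with common shocks, optimal bands, and strategic interaction in which firms have the same adjustment cost. Alvarez et al. (2023) analyze a mean field game of price setting after a small aggregate shock. Leahy (1993) shows that a firm may ignore the investment of identical competitors when it chooses its trigger. Our recursion in the width is a hierarchical form of his principle.

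Prandtl–Ishlinskii operators and their memory structure are classical (Brokate and Sprekels 1996), and Cross (1993) proposed hysteresis operators as models of economic aggregates. The closest mathematical precedent is Krejčí et al. (2014), who show that, under a monotonicity condition, a network of such operators with feedback is again such an operator. Their agents follow prescribed threshold rules. Here the thresholds are optimal under rational expectations, and it must be proved both that threshold rules are best responses and that other equilibria reach them. To compute the thresholds we decompose a Brownian path by its range, in the spirit of Imhof (1985) and Vallois (1995).

Section 2 states the model and the equilibrium results. Section 3 draws their implications, and Section 4 discusses their limits. Appendix A contains the proofs.

## 2 Model and Equilibrium

### 2.1 Market, Preferences, and Equilibrium

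Let $B$ be a standard Brownian motion with augmented filtration $(\mathcal F_t)$. All households trade in a complete market with interest rate $r>0$, Sharpe ratio $\kappa>0$, and state price density $\xi_t=\exp(-(r+\kappa^2/2)t-\kappa B_t)$. They discount at rate $\delta>0$. The *shock* is

$$
S_t=-\log(e^{\delta t}\xi_t)=Qt+\kappa B_t,\qquad Q=r+\kappa^2/2-\delta .
$$

Types $i$ are drawn from a probability space $(I,\pi)$. Type $i$ has risk aversion $\gamma_i>0$, relative concern $\theta_i\in[0,1)$, adjustment costs $\beta_i\ge0$ and $\alpha_i\in(-\beta_i,1/\delta)$, wealth $X_i>0$, and inherited standard $h_{i,0-}>0$, all measurable in $i$. Its loss aversion is

$$
L_i=\frac{1+\delta\beta_i}{1-\delta\alpha_i}>1 .
$$

Let $u_i(h)=h^{1-\gamma_i}/(1-\gamma_i)$, with $u_i=\log$ if $\gamma_i=1$. Given a positive adapted benchmark $Y$, the household chooses relative consumption $h=cY^{-\theta_i}$ to maximize

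$$
\mathbb E\int_{[0,\infty)}e^{-\delta t}\big(u_i(h_t)\,dt-\alpha_i\,du_i(h)^+_t-\beta_i\,du_i(h)^-_t\big)
\quad\text{subject to}\quad
\mathbb E\int_0^\infty\xi_tY_t^{\theta_i}h_t\,dt\le X_i .
$$

The superscripts $\pm$ denote increasing and decreasing parts, including a jump from $h_{i,0-}$ at time zero. A plan is *admissible* if it is positive, adapted, right continuous, of finite variation on compacts, and $\mathbb E\int e^{-\delta t}(|u_i(h_t)|dt+|du_i(h)_t|)<\infty$.

Write $y=\log Y$, $k^i=\log h^i$, $\Theta_1=\int\theta_i\,d\pi$, and $\Theta_2=\int\theta_i\gamma_i^{-1}d\pi$.

**Definition 1.** A *mean field equilibrium* is a benchmark and a jointly measurable family of optimal plans such that $y_t=\int\log c^i_t\,d\pi$ almost surely for each $t$. Equivalently,

$$
(1-\Theta_1)y_t=\int k^i_t\,d\pi . \tag{1}
$$

The frictionless exposures to the shock and the associated cost rates are

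$$
\bar\varphi=\frac{\int\gamma_i^{-1}d\pi}{1-\Theta_1+\Theta_2},\qquad
\bar\varphi_i=\theta_i\bar\varphi+\frac{1-\theta_i\bar\varphi}{\gamma_i},\qquad
K_i=(1-\bar\varphi_i)r+\bar\varphi_i\delta+\tfrac12\bar\varphi_i(1-\bar\varphi_i)\kappa^2 .
$$

They satisfy $\int\bar\varphi_i\,d\pi=\bar\varphi$ and $\mathbb E[\xi_te^{\bar\varphi_iS_t}]=e^{-K_it}$. The following assumption is in force throughout.

**Assumption 1.** The vector $(\gamma_i,\theta_i,\alpha_i,\beta_i)$ takes values in a compact subset of the parameter domain on which $\theta_i\bar\varphi<1$ and $K_i>0$. The function $\log X_i$ is integrable.

If every $\gamma_i\ge1$, then $\bar\varphi\le1$ and $0<\bar\varphi_i\le1$, so both inequalities hold. The first also holds for any risk aversions if the relative concern is common. We put $\rho_*=1-\bar\varphi\sup_i\theta_i>0$.

### 2.2 Individual Policies

For a plan of type $i$ and a constant $\mu_i$, define the log index and its discounted forecast by

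$$
x^i_t=\mu_i-S_t+\theta_iy_t+\gamma_ik^i_t,\qquad
\Gamma^i_t=\mathbb E\Big[\int_t^\infty\delta e^{-\delta(s-t)}e^{x^i_s}ds\,\Big|\,\mathcal F_t\Big]. \tag{2}
$$

When $x^i$ is bounded, $\Gamma^i$ has a continuous version because the filtration is Brownian. The optimality conditions are

$$
1\le\Gamma^i\le L_i,\qquad dk^{i,+}\text{ is carried by }\{\Gamma^i=1\},\qquad dk^{i,-}\text{ is carried by }\{\Gamma^i=L_i\}. \tag{3}
$$

These are the conditions of Jeon (2026), whose index is $(1-\delta\alpha_i)e^{x^i}$ and whose adjoint is $(1-(1-\delta\alpha_i)\Gamma^i)/\delta$. We use two of his results.

**(J1)** *Sufficiency (his Theorem B.1).* An admissible plan that has a bounded log index, satisfies (3), and exhausts the budget is the unique optimum.

**(J2)** *Necessity (his Theorems B.3 and B.4).* Let $y$ be adapted and càdlàg, and let $y-\bar\varphi S$ stay in a deterministic interval of length $O$. Then type $i$ has a unique optimal plan. It satisfies (3) for some constant $\mu_i$, and $|x^i|\le C_0+\theta_iO$. The constant $C_0$ depends only on $r,\kappa,\delta,\bar\varphi$, and the compact set in Assumption 1.

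His theorems apply in (J2) because the price $e^{\delta t}\xi Y^{\theta_i}$ lies between two multiples, with ratio $e^{\theta_iO}$, of the geometric price $e^{-(1-\theta_i\bar\varphi)S}$. That price is nondegenerate and has cost rate $K_i$, and the ends of its band are continuous in the parameters.

### 2.3 The Memory of the Common Shock

A *profile* is a Borel function $\eta:[0,\infty)\to[0,1]$. Given an initial profile $\eta_0$, reflect $-S$ in all intervals $[0,w]$ at once:

$$
D^w_t=\int_0^w\eta_0(v)\,dv-S_t+\ell^{w,+}_t-\ell^{w,-}_t\in[0,w]. \tag{4}
$$

The regulators $\ell^{w,+}$ and $\ell^{w,-}$ are continuous and nondecreasing, start at zero, and increase only when $D^w=0$ and $D^w=w$, respectively. We set $D^0=0$.

By Lemma A.1 there is a profile $\eta_t$ with $D^w_t=\int_0^w\eta_t(v)dv$. Once the range of $S$ exceeds $w$, the value $\eta_t(w)$ records whether the most recent move of size $w$ was a fall or a rise, by one or zero (Lemma A.2).

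Let $f$ be right continuous, of bounded variation, and eventually constant, with $f(0-)=0$. The Prandtl–Ishlinskii operator with slope function $f$ is

$$
\mathcal H_t[f]=\int_{[0,\infty)}(S_t+D^w_t)\,df(w)
=f(\infty)S_t+\int_0^\infty\big(f(\infty)-f(v)\big)\eta_t(v)\,dv . \tag{5}
$$

It is linear in $f$, and $\mathcal H[1]=S$.

Let $T$ be an independent exponential time with rate $\delta$. For a bounded Borel function $\rho$ and $j\in\{0,1\}$, put

$$
V^j_\rho(w)=\mathbb E\Big[\exp\int_0^w\rho(v)\eta_T(v)\,dv\ \Big|\ \eta_0\equiv j\Big],\qquad
\mathcal L_\rho(w)=\frac{V^1_\rho(w)}{V^0_\rho(w)} .
$$

The ratio $\mathcal L_\rho(w)$ will be the loss aversion at which the width $w$ is optimal.

**Lemma 1.** *Let $a=Q/\kappa^2$ and $b=(a^2+2\delta/\kappa^2)^{1/2}$.*

*(i) The functions $V^0_\rho$ and $V^1_\rho$ are the last two components of the unique locally absolutely continuous solution on $(0,\infty)$ of*

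$$
\begin{aligned}
A_0'&=(a-b\coth bw)A_0+\frac{be^{aw}}{\sinh bw}A_1, &\qquad (V^0)'&=\rho A_1,\\
A_1'&=(\rho-a-b\coth bw)A_1+\frac{be^{-aw}}{\sinh bw}A_0, & (V^1)'&=\rho\,(V^1-A_0),
\end{aligned} \tag{6}
$$

*for which $(A_0,A_1,V^0,V^1)\to(\tfrac12,\tfrac12,1,1)$ as $w\downarrow0$.*

*(ii) If $\rho_*\le\rho\le1$, then $\mathcal L_\rho$ is a continuous increasing bijection from $[0,\infty)$ onto $[1,\infty)$, and $\log\mathcal L_\rho(w)\le w$. For each $w_0>0$ there is $c>0$, independent of $\rho$, such that $(\log\mathcal L_\rho)'\ge c$ almost everywhere on $[w_0,\infty)$.*

*(iii) For bounded $\rho$ and $\tilde\rho$, $|\log\mathcal L_\rho(w)-\log\mathcal L_{\tilde\rho}(w)|\le2\int_0^w|\rho-\tilde\rho|\,dv$.*

### 2.4 Heterogeneous Loss Aversion: Explicit Equilibria

The unknown is the *response function* $\varphi$. Its value $\varphi(w)$ is the marginal response of $y$ to a move of the shock that has already reached size $w$.

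**Theorem 1.** *There is exactly one nondecreasing right continuous function $\varphi:[0,\infty)\to[0,\bar\varphi]$ such that, with $\rho_i=1-\theta_i\varphi$ and widths $w_i$ defined by*

$$
\mathcal L_{\rho_i}(w_i)=L_i, \tag{7}
$$

*one has*

$$
\varphi(w)=\frac{\int_{\{w_i\le w\}}\gamma_i^{-1}\,d\pi}{1-\Theta_1+\int_{\{w_i\le w\}}\theta_i\gamma_i^{-1}\,d\pi}\qquad\text{for all }w\ge0. \tag{8}
$$

*The widths lie in an interval $[w_0,\bar w]\subset(0,\infty)$. Thus $\varphi=0$ on $[0,w_0)$ and $\varphi=\bar\varphi$ on $[\bar w,\infty)$.*

Equation (7) uses $\varphi$ only on $[0,w_i)$. Households with the same or a larger width therefore affect $w_i$ only through the average concern $\Theta_1$.

Define the individual response functions and ratios of wealth to consumption by

$$
\varphi_i=\theta_i\varphi+\frac{\rho_i}{\gamma_i}\mathbf 1_{[w_i,\infty)},\qquad
\mathcal X_i(\eta)=\mathbb E\Big[\int_0^\infty\xi_t\,e^{\mathcal H_t[\varphi_i]-\mathcal H_0[\varphi_i]}dt\ \Big|\ \eta_0=\eta\Big].
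$$

Since $\varphi_i(\infty)=\bar\varphi_i$, formula (5) shows that $K_i\mathcal X_i$ lies between two positive constants.

**Theorem 2.** *Let $\eta_0$ be a profile, and put*

$$
c^i_0=X_i/\mathcal X_i(\eta_0),\qquad y_0=\int\log c^i_0\,d\pi,\qquad h^i_0=c^i_0e^{-\theta_iy_0}.
$$

*Suppose the initial data are compatible with $\eta_0$, in the sense that for every $i$*

$$
h^i_0>h_{i,0-}\ \Rightarrow\ D^{w_i}_0=0,\qquad h^i_0<h_{i,0-}\ \Rightarrow\ D^{w_i}_0=w_i . \tag{9}
$$

*Then, with $C_i=\log c_0^i-\mathcal H_0[\varphi_i]$,*

$$
\log c^i_t=C_i+\mathcal H_t[\varphi_i],\qquad y_t=\int C_i\,d\pi+\mathcal H_t[\varphi] \tag{10}
$$

*is a mean field equilibrium, and each plan is the unique best response. The wealth of type $i$ is $c^i_t\mathcal X_i(\eta_t)$. Its log index and its revisions after time zero satisfy*

$$
x^i_t=-\log V^0_{\rho_i}(w_i)+\int_0^{w_i}\rho_i(v)\eta_t(v)\,dv,\qquad
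\rho_*\,d\ell^{w_i,\pm}\le\gamma_i\,dk^{i,\pm}\le d\ell^{w_i,\pm}. \tag{11}
$$

With $\eta_0\equiv0$, condition (9) allows arbitrary wealth and all inherited standards below the levels $h^i_0$. With $\eta_0\equiv1$ it allows all standards above the corresponding levels. Other profiles describe populations whose positions reflect earlier market movements.

If all $L_i$ coincide, $\varphi$ has one jump, and (10) reduces to the synchronized equilibrium of Jeon (2026, Theorem 2). Otherwise the index of a household moves when households with smaller widths revise, and $\rho_i$ accounts for this feedback.

### 2.5 Arbitrary Initial Wealth and Inherited Standards

Call an equilibrium *bounded* if $y$ is càdlàg and $y-\bar\varphi S$ is bounded by a deterministic constant. The weak interaction condition is

$$
\Theta_1+\Theta_2<1 . \tag{12}
$$

Under (12) and with finitely many types, a bounded equilibrium exists for all positive wealth and inherited standards (Jeon 2026, Theorem 5).

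**Theorem 3.** *Assume (12). There is $R\ge\bar w$, independent of wealth and inherited standards, such that every bounded equilibrium has deterministic constants $C_i$ with the following properties.*

*(i) The formulas (10) and (11) hold from the time $\tau=\inf\{t:|S_t|\ge R\}$ on.*

*(ii) Let $\sigma$ be a stopping time such that, for every $i$, $\Gamma^i_\sigma=1$ almost surely on $\{\sigma<\infty\}$. Then (10) and (11) hold from $\sigma$ on, with the profile restarted at $\eta_\sigma\equiv0$. The same is true if $\Gamma^i_\sigma=L_i$ for every $i$, with $\eta_\sigma\equiv1$.*

Statements about revisions refer to dates strictly after $\tau$ or $\sigma$. The time $\tau$ is finite and has an exponential moment. No initial profile needs to be specified in (i), because for $t\ge\tau$ the restriction of $\eta_t$ to $[0,\bar w]$ is a function of the path of $S$ alone.

The proof compares the given equilibrium with the explicit plans that have the same multipliers. Revisions reduce the largest distance between the two by a fixed factor, and the amount of revision needed for this is proportional to the distance. The amounts form a convergent geometric series, so the distance reaches zero in finite time.

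### 2.6 Computing Equilibria

With $n$ types, Theorem 1 is solved in one pass.

1. Start with $\varphi=0$ and integrate one copy of (6) for each distinct relative concern.
2. When $V^1/V^0$ in the copy of type $i$ reaches $L_i$, record the current value of $w$ as $w_i$.
3. Update $\varphi$ by (8) and continue.

This takes at most $n$ updates of at most $4n$ linear equations, and four equations suffice if the relative concern is common. Along a path of the shock the state is $(D^{w_1},\dots,D^{w_n})$, and its coordinates evolve separately.

The same equations give the costs needed for $\eta_0\equiv0$. By Girsanov's theorem, $\mathcal X_i(0)=V^0_{\bar\varphi_i-\varphi_i}(\bar w)/K_i$, where $V^0$ is computed with $(K_i,\,Q+(\bar\varphi_i-1)\kappa^2)$ in place of $(\delta,Q)$.

## 3 Economic Implications

The *explicit phase* means all positive dates in an equilibrium of Theorem 2, and all dates after $\tau$ or $\sigma$ in an equilibrium of Theorem 3.

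### 3.1 The Order of Revisions

**Corollary 1.** *In the explicit phase, $w_i\le w_j$ implies*

$$
\rho_*\gamma_j\,dk^{j,\pm}\le\gamma_i\,dk^{i,\pm},
$$

*so type $j$ revises only when type $i$ revises in the same direction. If $\theta_i=\theta_j$, then $w_i<w_j$ exactly when $L_i<L_j$. With finitely many types, the least loss averse types have the smallest width whatever the other parameters, and their index band is that of a household without relative concern.*

Consider two types with $L_1<L_2$ under (12). When both revise in the same direction, their forecasts $\Gamma^1$ and $\Gamma^2$ are at the corresponding obstacles. Theorem 3(ii), applied at the first time this happens, shows that in every bounded equilibrium type 2 never again revises alone.

This is the regularity that Jeon (2026, Section 3.7 and Appendix D.5) reports from simulations, and both of his examples with two types satisfy our hypotheses. Corollary 1 also says that his type 1 has the band of an isolated household, which he gives as $[-0.777,1.046]$. His lattice range is $[-0.76,1.03]$, within one lattice step at each end.

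### 3.2 Booms and Declines

**Proposition 1.** *Let $t_1<t_2$ lie in the explicit phase, and suppose $S$ stays between $S_{t_1}$ and $S_{t_2}$ on $[t_1,t_2]$. Put $d=|S_{t_2}-S_{t_1}|$. If $S_{t_2}<S_{t_1}$ and $D^d_{t_1}=0$, then*

$$
y_{t_2}-y_{t_1}=-\int_0^d\varphi(v)\,dv,\qquad \log\frac{c^i_{t_2}}{c^i_{t_1}}=-\int_0^d\varphi_i(v)\,dv .
$$

*If $S_{t_2}>S_{t_1}$ and $D^d_{t_1}=d$, the same formulas hold with positive signs.*

This is the classical branch property of the operator (5). The condition $D^d_{t_1}=0$ holds at the top of any rise of size at least $d$.

Small declines leave the benchmark unchanged, and larger ones draw in more households. The marginal response reaches its frictionless value once everybody revises. The duration of the decline plays no role. Although households weigh cuts and increases differently, the aggregate response is the same in both directions.

### 3.3 Identification of Preferences

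**Theorem 4.** *Let $r$, $\kappa$, and $\delta$ be known.*

*(i) In an equilibrium of Theorem 2 or Theorem 3, the paths of $S$ and $y$ on $[0,\infty)$ almost surely determine $\varphi$. The paths of $S$ and $c^i$ almost surely determine $\varphi_i$.*

*(ii) Put $w_*=\inf\{w:\varphi(w)>0\}$. The parameters of a type with $w_i>w_*$ are given by*

$$
\theta_i=\lim_{w\downarrow w_*}\frac{\varphi_i(w)}{\varphi(w)},\qquad
w_i=\inf\{w:\varphi_i(w)\ne\theta_i\varphi(w)\},\qquad
\gamma_i=\frac{1-\theta_i\bar\varphi}{\bar\varphi_i-\theta_i\bar\varphi},\qquad
L_i=\mathcal L_{1-\theta_i\varphi}(w_i).
$$

*(iii) Let all types share $(\gamma,\theta)$, with a positive cost rate, and put $\hat\gamma=\gamma+\theta(1-\gamma)$. Let $F$ be the distribution function of loss aversion. The map $F\mapsto\varphi$ is a bijection from the distributions with compact support in $(1,\infty)$ onto the nondecreasing right continuous functions that vanish near zero and eventually equal $1/\hat\gamma$. Its inverse is given by*

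$$
F\big(\mathcal L_{1-\theta\varphi}(w)\big)=\frac{\gamma(1-\theta)\varphi(w)}{1-\theta\varphi(w)} . \tag{13}
$$

The aggregate response function alone does not reveal the relative concern. Take the function $\varphi$ of any population that satisfies Assumption 1, and any $\theta\in[0,1)$ with $\theta\bar\varphi<1$. Choose $\gamma$ so that $\hat\gamma=1/\bar\varphi$. The cost rate is positive by Jensen's inequality, since $K_i$ is concave in $\bar\varphi_i$. Part (iii) then gives a population with this common $(\gamma,\theta)$ and the same $\varphi$. Even $\theta=0$ is possible. Part (ii) shows that household spending separates relative concern from loss aversion for those households known to have $w_i>w_*$.

## 4 Discussion

Differences in loss aversion destroy synchronization, but they leave an order among households. That order reduces the forecasting problem of each household to one equation and makes the benchmark an explicit functional of past market extremes.

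### 4.1 Scope of the Results

*One shock.* Common risk and a common discount rate ensure that every index is driven by the same process $S$. We do not treat private risk or different discount rates. The inequality $\theta_i\bar\varphi<1$ makes every index respond to the shock in the same direction.

*Initial phase.* For initial data that are compatible with no profile, we bound the length of the initial phase under (12), but we give no formula for that phase or for the constants $C_i$. We do not claim that equilibrium is unique. Theorem 3 applies to every bounded equilibrium.

*Finite groups.* By Jeon (2026, Theorem 6), a mean field equilibrium with common risk, finitely many types, and rational weights is an open loop Nash equilibrium of every finite game with that composition. Our formulas therefore describe those Nash equilibria too.

*Data.* Theorem 4 assumes continuous observation without measurement error.

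### 4.2 Open Problems

Theorems 1 and 2 do not use (12), and we do not know whether Theorem 3 needs it. When $\theta_i\bar\varphi>1$ for some types, their standards move against large shocks, and a different construction is required. Whether the order of revisions survives when asset prices clear a goods market is also open.

## Appendix A. Proofs of the Main Results

### A.1 Reflected Processes

For every continuous path, problem (4) has a unique solution, which is nonexpansive in its initial point (Harrison 1985, Chapter 2; Brokate and Sprekels 1996, Chapter 2). The next two lemmas are pathwise. They are familiar in hysteresis theory, and we include proofs.

**Lemma A.1.** *Let $0<w<v$ and $t_1\le t_2$.*

*(i) $0\le D^v-D^w\le v-w$.*

*(ii) $d\ell^{v,+}=\mathbf 1_{\{D^v=0\}}d\ell^{w,+}$ and $d\ell^{v,-}=\mathbf 1_{\{D^v=v\}}d\ell^{w,-}$.*

*(iii) If $S_{t_2}=\max_{[t_1,t_2]}S$ and $S_{t_2}-S_{t_1}\ge D^w_{t_1}$, then $D^w_{t_2}=0$. If $S_{t_2}=\min_{[t_1,t_2]}S$ and $S_{t_1}-S_{t_2}\ge w-D^w_{t_1}$, then $D^w_{t_2}=w$.*

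*(iv) If $D^w_{t_1}+S_{t_1}-S_t\in[0,w]$ on $[t_1,t_2]$, this expression equals $D^w_t$ there.*

*Proof.* The process $Z=D^v-D^w$ starts in $[0,v-w]$, and

$$
dZ=d\ell^{v,+}-d\ell^{v,-}-d\ell^{w,+}+d\ell^{w,-}.
$$

On $\{Z<0\}$ we have $D^v<v$ and $D^w>0$, so $dZ\ge0$. On $\{Z>v-w\}$ we have $D^v>0$ and $D^w<w$, so $dZ\le0$. This proves (i).

On $\{D^v=0\}$, part (i) gives $D^w=Z=0$. The variation of a continuous function of finite variation does not charge a level set, so $d\ell^{v,+}=d\ell^{w,+}$ on this set. On $\{D^v=v\}$ use $D^w=w$ and $Z=v-w$ in the same way. This proves (ii).

For the first claim of (iii), suppose $D^w_{t_2}>0$. Let $s$ be the last zero of $D^w$ in $[t_1,t_2]$, or $s=t_1$ if there is none. Then $\ell^{w,+}$ is constant on $[s,t_2]$, so $D^w_{t_2}\le D^w_s+S_s-S_{t_2}\le0$, a contradiction. The second claim is symmetric. Part (iv) follows from uniqueness. ∎

Fix $t$ and reverse time by $\tilde S_s=S_{t-s}-S_t$ for $0\le s\le t$. Let $M$ and $m$ be the running maximum and minimum of $\tilde S$, and put $U=M_t-m_t$. For $0<w\le U$, let $s_w$ be the first time at which $M-m=w$, and let $J_w=\mathbf 1\{\tilde S_{s_w}=M_{s_w}\}$.

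**Lemma A.2.** *For almost every $w<U$, $\eta_t(w)=J_w$, whatever $\eta_0$. If $\eta_0\equiv j\in\{0,1\}$, then $\eta_t(w)=j$ for almost every $w>U$.*

*Proof.* Let $w\le U$. On $[t-s_w,t]$ the path of $S$ has range $w$. It starts at one extreme and later visits the other. Lemma A.1(iii) up to that visit and Lemma A.1(iv) afterwards give $D^w_t=M_{s_w}$. Since $dM=\mathbf 1_{\{\tilde S=M\}}d(M-m)$, a change of variables gives $M_{s_w}=\int_0^wJ_v\,dv$.

For $w>U$, apply the same two steps at the maximum of $S$ on $[0,t]$ if $\eta_0\equiv0$, and at its minimum if $\eta_0\equiv1$. They give $D^w_t=M_t$ and $D^w_t=w+m_t$, respectively. Differentiating in $w$ proves both claims. ∎

*Proof of Lemma 1.* (i) Apply Lemma A.2 at $t=T$. The reversed path is a Brownian motion with drift $-Q$ and volatility $\kappa$, killed at rate $\delta$. Put

$$
A_j(w)=\mathbb E\Big[\exp\Big(\int_0^w\rho(v)J_v\,dv\Big);\ U>w,\ J_w=j\Big].
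$$

Lemma A.2 and Fubini's theorem give the equations for $V^0$ and $V^1$.

From $z\in[0,l]$, the killed motion leaves $[0,l]$ at $l$ and at $0$ with respective probabilities

$$
e^{a(z-l)}\frac{\sinh bz}{\sinh bl},\qquad e^{az}\frac{\sinh b(l-z)}{\sinh bl},
$$

because these functions solve $\frac12\kappa^2f''-Qf'=\delta f$ with the required boundary values. Use the strong Markov property at $s_w$, with $l=w+\epsilon$.

If $J_w=1$, take $z=w$. The path extends its maximum by $\epsilon$ before it is killed or meets its minimum with probability $1-(a+b\coth bw)\epsilon+O(\epsilon^2)$. On that event $J=1$ throughout $[w,w+\epsilon]$. It meets the minimum first with probability $\epsilon be^{aw}/\sinh bw+O(\epsilon^2)$.

If $J_w=0$, take $z=\epsilon$. The path extends its minimum by $\epsilon$ first with probability $1+(a-b\coth bw)\epsilon+O(\epsilon^2)$, and then $J=0$ throughout. It meets the maximum first with probability $\epsilon be^{-aw}/\sinh bw+O(\epsilon^2)$.

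In either case, after meeting the opposite extreme the path reaches range $w+\epsilon$ on that side with probability $1-O(\epsilon)$, and the exponential weight changes by a factor $1+O(\epsilon)$. All errors are locally uniform in $w>0$. Hence $A_0$ and $A_1$ are locally Lipschitz and satisfy (6) almost everywhere.

Put $\Sigma=A_0+A_1$ and $\Xi=A_1-A_0$. Near zero, every solution of (6) satisfies

$$
|\Sigma'|\le C(|\Sigma|+|\Xi|),\qquad |(w^2\Xi)'|\le Cw^2(|\Sigma|+|\Xi|).
$$

Our solution is bounded near zero and has $\Sigma\to1$. The second inequality gives $\Xi=O(w)$, which proves the initial conditions. For the difference of two solutions with these initial conditions, integration gives

$$
\sup_{(0,w]}(|\Sigma|+|\Xi|)\le2Cw\sup_{(0,w]}(|\Sigma|+|\Xi|).
$$

The difference therefore vanishes near zero, and then everywhere.

(ii) Lemma A.2 gives $1\le V^0\le V^1\le e^w$. Let

$$
N(w)=V^0-A_0-A_1=\mathbb E\Big[\exp\Big(\int_0^U\rho J\,dv\Big);\ U\le w\Big]\ge\mathbb P(U\le w)>0 .
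$$

By (6),

$$
(\log\mathcal L_\rho)'=\rho\Big(1-\frac{A_0}{V^1}-\frac{A_1}{V^0}\Big)\ge\rho_*\frac{N}{V^0}>0 .
$$

Also by (6), $N'=\varkappa_0A_0+\varkappa_1A_1$. The coefficients do not involve $\rho$, and they tend to $b-a$ and $b+a$ as $w\to\infty$. Choose $w^\circ\ge w_0$ beyond which both exceed $c_1=(b-|a|)/2$. There $N'\ge c_1(V^0)'$. On $[w_0,\infty)$ it follows that

$$
V^0\le e^{w^\circ}+\frac N{c_1}\le\Big(\frac{e^{w^\circ}}{\mathbb P(U\le w_0)}+\frac1{c_1}\Big)N .
$$

This proves the uniform lower bound on the derivative, and hence (ii).

(iii) Replacing $\rho$ by $\tilde\rho$ changes the exponent in each $V^j_\rho(w)$ by at most $\int_0^w|\rho-\tilde\rho|\,dv$. ∎

### A.2 Explicit Equilibria

*Proof of Theorem 1.* Let $w_0=\inf_i\log L_i>0$, take $c$ from Lemma 1(ii), and put $\bar w=w_0+c^{-1}\sup_i\log L_i$. Let $\varphi:[0,\infty)\to[0,\bar\varphi]$ be nondecreasing and right continuous. Then $\rho_*\le\rho_i\le1$, so (7) defines widths in $[w_0,\bar w]$, continuous in $(\theta_i,L_i)$. Denote the right side of (8) by $\mathcal T\varphi(w)$.

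For a set $E$ of types, write

$$
n(E)=\int_E\gamma_i^{-1}d\pi,\qquad g(E)=1-\Theta_1+\int_E\theta_i\gamma_i^{-1}d\pi .
$$

For $0\le\lambda\le\bar\varphi$, the quantity

$$
n(E)-\lambda g(E)=\int_E\frac{1-\theta_i\lambda}{\gamma_i}\,d\pi-\lambda(1-\Theta_1)
$$

increases with $E$. It vanishes for $\lambda=\bar\varphi$ and $E=I$, so $n(E)/g(E)\le\bar\varphi$. Taking $\lambda=n(E)/g(E)$ then shows that $n/g$ increases with $E$.

Thus $\mathcal T\varphi$ belongs to the set $\mathcal K$ of nondecreasing right continuous functions with values in $[0,\bar\varphi]$ that equal $\bar\varphi$ on $[\bar w,\infty)$. This set is convex, and it is compact in $L^1[0,\bar w]$ by Helly's theorem.

For two inputs $\varphi$ and $\tilde\varphi$, put $G(w)=\int_0^w|\varphi-\tilde\varphi|\,dv$ and $m_i=\min\{w_i,\tilde w_i\}$. If $w_i\le\tilde w_i$, Lemma 1 gives

$$
c(\tilde w_i-w_i)\le\log\frac{\mathcal L_{\tilde\rho_i}(\tilde w_i)}{\mathcal L_{\tilde\rho_i}(w_i)}
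=\log\frac{\mathcal L_{\rho_i}(w_i)}{\mathcal L_{\tilde\rho_i}(w_i)}\le2G(m_i).
$$

The other case is symmetric. Moreover, $|\mathcal T\varphi(v)-\mathcal T\tilde\varphi(v)|$ is at most a constant times the mass of the types with $m_i\le v<\max\{w_i,\tilde w_i\}$. Integrating in $v$ yields

$$
\int_0^w|\mathcal T\varphi-\mathcal T\tilde\varphi|\,dv\le C\int_{\{m_i<w\}}G(m_i)\,d\pi . \tag{14}
$$

So $\mathcal T$ is continuous on $\mathcal K$, and Schauder's theorem gives a fixed point. Right continuity makes (8) hold at every $w$.

If two fixed points differed, $\hat w=\sup\{w:G(w)=0\}$ would be finite. For $w>\hat w$, inequality (14) gives $G(w)\le C\,\pi(\hat w<m_i<w)\,G(w)$. The mass tends to zero as $w\downarrow\hat w$, which contradicts $G(w)>0$. ∎

*Proof of Theorem 2.* Steps 1 and 2 hold for any integrable constants $C_i$ in (10). Write $\bar C=\int C_i\,d\pi$.

*Step 1: consistency, index, and revisions.* Equation (8) says that $\int\varphi_i\,d\pi=\varphi$. By (5) and Fubini's theorem, (10) satisfies (1). Relative consumption is

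$$
k^i=C_i-\theta_i\bar C+\gamma_i^{-1}\mathcal H\big[\rho_i\mathbf 1_{[w_i,\infty)}\big].
$$

Since $-1+\theta_i\varphi+\rho_i\mathbf 1_{[w_i,\infty)}=-\rho_i\mathbf 1_{[0,w_i)}$, linearity of $\mathcal H$ gives the first formula in (11) for

$$
\mu_i=-\log V^0_{\rho_i}(w_i)-\gamma_iC_i+\theta_i(\gamma_i-1)\bar C . \tag{15}
$$

By the first expression in (5) and Lemma A.1(ii),

$$
\gamma_i\,dk^i=g^+d\ell^{w_i,+}-g^-d\ell^{w_i,-},\qquad
g^+_t=\rho_i(w_i)+\int_{(w_i,\infty)}\mathbf 1_{\{D^v_t=0\}}\,d\rho_i(v),
$$

where $g^-$ is defined with $\{D^v_t=v\}$ instead. Because $\rho_i$ is nonincreasing, $\rho_*\le\rho_i(\infty)\le g^\pm\le1$. The two regulators have disjoint supports, so the second formula in (11) follows.

*Step 2: optimality conditions.* Let

$$
W_i(\eta)=\mathbb E\Big[\exp\int_0^{w_i}\rho_i\eta_T\,dv\ \Big|\ \eta_0=\eta\Big].
$$

This depends only on the restriction of $\eta$ to $[0,w_i]$. Uniqueness in (4) and independence of the increments of $S$ give

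$$
\Gamma^i_t=W_i(\eta_t)/V^0_{\rho_i}(w_i).
$$

The right side is continuous in $t$. Indeed, integration by parts writes the exponent as an integral of $D^v_T$ against a finite measure in $v$. Nonexpansiveness then makes $W_i$ Lipschitz in $(D^v_0)_{v\le w_i}$ for the supremum norm, and $t\mapsto(D^v_t)_{v\le w_i}$ is continuous in that norm by Lemma A.1(i).

By Lemma A.2, $\eta_T$ lies between the profiles that the same path generates from $\eta_0\equiv0$ and from $\eta_0\equiv1$. Since $\rho_i>0$,

$$
V^0_{\rho_i}(w_i)\le W_i\le V^1_{\rho_i}(w_i).
$$

With (7), this gives $1\le\Gamma^i\le L_i$.

If $D^{w_i}_t=0$, then $\eta_t=0$ almost everywhere on $[0,w_i]$, so $\Gamma^i_t=1$. If $D^{w_i}_t=w_i$, then $\eta_t=1$ almost everywhere there, so $\Gamma^i_t=L_i$. Together with (11), this proves the support conditions in (3) on $(0,\infty)$.

*Step 3: admissibility and budgets.* Now take the constants $C_i$ of the theorem. Condition (9) supplies the support conditions at time zero. The budgets bind by the definition of $c^i_0$, and the Markov property gives the formula for wealth.

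By (5), $k^i-\gamma_i^{-1}(1-\theta_i\bar\varphi)S$ is bounded. Hence $e^{-\delta t}(h^i_t)^{1-\gamma_i}$ is at most a constant times $\xi_te^{\bar\varphi_iS_t}$, whose mean is $e^{-K_it}$. This controls running utility when $\gamma_i\ne1$. When $\gamma_i=1$, use $|k^i|\le C(1+|S|)$.

After time zero, $|du_i(h^i)|=(h^i)^{1-\gamma_i}|dk^i|$. Itô's formula gives

$$
w\,(d\ell^{w,+}+d\ell^{w,-})=\kappa^2dt-2(D^w-w/2)\,dS-d(D^w-w/2)^2 .
$$

So the increase of the regulators over $[n,n+1]$ has a conditional second moment, given $\mathcal F_n$, that is bounded by a constant. By (11) and the conditional Cauchy–Schwarz inequality,

$$
\mathbb E\int_{(n,n+1]}e^{-\delta t}|du_i(h^i)|\le Ce^{-K_in}.
$$

Summing over $n$ proves admissibility. Result (J1) completes the proof. ∎

### A.3 Arbitrary Initial Data

**Lemma A.3.** *Let $\sigma$ be a stopping time, and let $\gamma>0$, $L>1$, and $p\ge0$ be constants. Let $(k,x)$ and $(\hat k,\hat x)$ be adapted and càdlàg on $[\sigma,\infty)$, with $k,\hat k$ of finite variation on compacts and $x,\hat x$ bounded. Define $\Gamma,\hat\Gamma$ from $x,\hat x$ as in (2). Suppose both pairs satisfy (3) on $(\sigma,\infty)$ with coefficient $L$. Put $\Delta=\gamma(k-\hat k)$, and assume $|x-\hat x-\Delta|\le p$. Then almost surely, for all finite $t\ge\sigma$:*

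*(i) $\Delta_t>p$ implies $\Gamma_t>\hat\Gamma_t$, and $\Delta_t<-p$ implies $\Gamma_t<\hat\Gamma_t$.*

*(ii) $|\Delta_t|\le\max\big\{p,\ |\Delta_\sigma|-\gamma\int_{(\sigma,t]}|d\hat k|\big\}$.*

*Proof.* (i) Let $\zeta\ge\sigma$ be a stopping time with $\Delta_\zeta>p$ on $\{\zeta<\infty\}$, and put $\zeta'=\inf\{t\ge\zeta:\Delta_t\le p\}$. On $\{\zeta<\infty\}$, right continuity gives $\zeta'>\zeta$, and $x>\hat x$ on $[\zeta,\zeta')$.

Suppose $\zeta'<\infty$. For each $t\in[\zeta,\zeta')$ we have $\Delta_{\zeta'}<\Delta_t$, so $dk^-+d\hat k^+$ charges $(t,\zeta']$. This interval therefore contains a date at which $\Gamma=L$ or $\hat\Gamma=1$, and at such a date $\Gamma\ge\hat\Gamma$. By continuity, $\Gamma_{\zeta'}\ge\hat\Gamma_{\zeta'}$. Hence, on $\{\zeta<\infty\}$,

$$
\Gamma_\zeta-\hat\Gamma_\zeta=\mathbb E\Big[\int_\zeta^{\zeta'}\delta e^{-\delta(s-\zeta)}(e^{x_s}-e^{\hat x_s})\,ds
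+e^{-\delta(\zeta'-\zeta)}(\Gamma_{\zeta'}-\hat\Gamma_{\zeta'})\,\Big|\,\mathcal F_\zeta\Big]>0,
$$

where the last term is zero if $\zeta'=\infty$. By the optional section theorem, the set $\{t\ge\sigma,\ \Delta_t>p,\ \Gamma_t\le\hat\Gamma_t\}$ is evanescent. Exchanging the two pairs gives the second implication.

(ii) On $\{\Delta>p\}$, part (i) gives $\Gamma>1$ and $\hat\Gamma<L$. Thus $dk^+$ and $d\hat k^-$ vanish on this set, including their atoms, and $d\Delta\le-\gamma|d\hat k|$ there.

Suppose $\Delta_t>p$. We claim that $\Delta>p$ on all of $[\sigma,t]$. Otherwise let $s=\sup\{s'\in[\sigma,t]:\Delta_{s'}\le p\}$. If $\Delta_s\le p$, integration over $(s,t]$ gives $\Delta_t\le p$. If $\Delta_s>p$, then $s>\sigma$ and $\Delta_{s-}\le p$, and integration over $[s,t]$ gives the same contradiction.

Integration over $(\sigma,t]$ now gives $\Delta_t\le\Delta_\sigma-\gamma\int_{(\sigma,t]}|d\hat k|$. The case $\Delta_t<-p$ is symmetric. ∎

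*Proof of Theorem 3.* Constants with numerical subscripts do not depend on the equilibrium or on the initial data.

*Step 1: uniform bounds.* Let $O$ be the essential oscillation of $y-\bar\varphi S$. By (J2), each plan satisfies (3) with a constant $\mu_i$, and $|x^i|\le C_0+\theta_iO$.

The map $i\mapsto\mu_i$ is measurable. To see this, let $u^+_s$ be the total increase of $u_i(h^i)$ on $[0,s]$. Condition (3), optional projection, and Fubini's theorem give

$$
\mathbb E\int_{[0,\infty)} e^{-\delta t}du^+_t=e^{\mu_i}\,\mathbb E\int_0^\infty\delta e^{-\delta s}\,e^{-S_s+\theta_iy_s+\gamma_ik^i_s}\,u^+_s\,ds .
$$

Both expectations are measurable in $i$. They are finite by admissibility, and positive because $k^i$ stays within a bounded distance of a positive multiple of $S$. Equation (2) at time zero shows that $\mu_i$ is integrable.

Divide the index in (2) by $\gamma_i$, integrate over types, and use (1). This gives

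$$
(1-\Theta_1+\Theta_2)(y_t-\bar\varphi S_t)=\int\frac{x^i_t-\mu_i}{\gamma_i}\,d\pi . \tag{16}
$$

Hence $(1-\Theta_1+\Theta_2)O\le2C_0\int\gamma_i^{-1}d\pi+2\Theta_2O$. By (12), $O$ and all $|x^i|$ are bounded independently of the equilibrium and the initial data.

Here and below, bounds that hold almost surely for each type pass to $y$ by Fubini's theorem at rational dates, and then to all dates by right continuity.

*Step 2: comparison plans.* Given $\mu$, equation (15) determines integrable constants $C_i$. Indeed, dividing it by $\gamma_i$ and integrating yields an equation for $\bar C$ with coefficient $1-\Theta_1+\Theta_2>0$.

Let $(\hat y,\hat k^i,\hat x^i)$ be given by (10) with these constants and any initial profile. By Steps 1 and 2 of the proof of Theorem 2, these processes satisfy (1) and (11), and they satisfy (3) on $(0,\infty)$. Also $|\hat x^i|\le\bar w$. Put $\Delta^i=\gamma_i(k^i-\hat k^i)$. Then

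$$
x^i-\hat x^i-\Delta^i=\theta_i(y-\hat y),\qquad (1-\Theta_1)(y-\hat y)=\int\frac{\Delta^i}{\gamma_i}\,d\pi . \tag{17}
$$

Step 1 gives $|x^i-\hat x^i|\le C_1$. Equation (16), applied to both families, gives $|y-\hat y|\le\bar\varphi C_1$. Therefore $|\Delta^i|\le2C_1$.

By (12), we can choose $\varepsilon>0$ so small that $\vartheta_i=\theta_i+\varepsilon\le1$ for every $i$ and

$$
q=\frac1{1-\Theta_1}\int\frac{\vartheta_i}{\gamma_i}\,d\pi<1 .
$$

With $N_0=2C_1/\varepsilon$, we have $|\Delta^i|\le\vartheta_iN_0$.

*Step 3: proof of (i).* Let $\Lambda=\rho_*(\ell^{\bar w,+}+\ell^{\bar w,-})$. By (11) and Lemma A.1(ii), $\gamma_i|d\hat k^i|\ge d\Lambda$ for every type. By (4), $\Lambda_t\ge\rho_*(|S_t|-\bar w)$. Put $R=\bar w+N_0/\rho_*$, so that $\Lambda_\tau\ge N_0$. The stopping times

$$
\tau_n=\inf\{t:\Lambda_t\ge N_0(1-q^n)\}
$$

satisfy $0=\tau_0\le\tau_n\le\tau$.

We show by induction that $|\Delta^i|\le\vartheta_iN_0q^n$ on $[\tau_n,\infty)$ for every $i$. This holds for $n=0$. If it holds for $n$, then (17) gives $|y-\hat y|\le N_0q^{n+1}$ on $[\tau_n,\infty)$. Apply Lemma A.3 from $\tau_n$ with $p=\vartheta_iN_0q^{n+1}$. For $t\ge\tau_{n+1}$,

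$$
|\Delta^i_t|\le\max\big\{\vartheta_iN_0q^{n+1},\ \vartheta_iN_0q^n-N_0q^n(1-q)\big\}=\vartheta_iN_0q^{n+1},
$$

because $\vartheta_i\le1$. This completes the induction. Letting $n\to\infty$ gives $\Delta^i=0$ and $y=\hat y$ on $[\tau,\infty)$.

*Step 4: proof of (ii).* On $\{\sigma<\infty\}$, define the comparison plans by (10) with the same constants and the restarted profile. By the strong Markov property they satisfy (3) after $\sigma$, and $\hat\Gamma^i_\sigma=\Gamma^i_\sigma$. The bounds of Step 2 hold on $[\sigma,\infty)$.

Suppose $|\Delta^i|\le\vartheta_iN_0q^n$ on $[\sigma,\infty)$ for every $i$. Then Lemma A.3 applies from $\sigma$ with $p=\vartheta_iN_0q^{n+1}$. Since the forecasts agree at $\sigma$, its first part gives $|\Delta^i_\sigma|\le p$. Its second part then gives $|\Delta^i|\le p$ on $[\sigma,\infty)$. By induction, $\Delta^i=0$ there. ∎

### A.4 Implications

*Proof of Corollary 1.* For $w_i\le w_j$, formula (11) and Lemma A.1(ii) give

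$$
\rho_*\gamma_j\,dk^{j,\pm}\le\rho_*\,d\ell^{w_j,\pm}\le\rho_*\,d\ell^{w_i,\pm}\le\gamma_i\,dk^{i,\pm}.
$$

Types with the same relative concern share the strictly increasing function $\mathcal L_{\rho_i}$, which proves the second claim.

With finitely many types, let $\underline w$ be the smallest width. Then $\varphi=0$ on $[0,\underline w)$, so every $\rho_j$ equals one there. Hence $L_j\ge\mathcal L_1(\underline w)$, with equality exactly when $w_j=\underline w$. For such a type, (11) reads $x^j=-\log V^0_1(\underline w)+D^{\underline w}$. This is also the index of a type with the same loss aversion and $\theta=0$. ∎

*Proof of Proposition 1.* Consider the decline. For $w\le d$ we have $D^w_{t_1}=0$, and Lemma A.1(iii) gives $D^w_{t_2}=w$. For $w>d$, Lemma A.1(i) gives $D^w_{t_1}\le w-d$, and Lemma A.1(iv) then gives $D^w_{t_2}=D^w_{t_1}+d$.

So the profile changes from zero to one on $[0,d]$ and is unchanged elsewhere. By (5), $\mathcal H[f]$ changes by

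$$
-f(\infty)d+\int_0^d\big(f(\infty)-f(v)\big)dv=-\int_0^df(v)\,dv .
$$

Take $f=\varphi$ and $f=\varphi_i$. The rise is symmetric. ∎

*Proof of Theorem 4.* (i) Fix $d>0$. The events

$$
\{S_{n+1/2}-S_n>d,\ \ S_{n+1/2}-S_{n+1}>d\},\qquad n=0,1,\dots,
$$

are independent and have the same positive probability. Almost surely infinitely many occur, for all integers $d$ and hence for all $d$.

On such an event, let $t_1$ maximize $S$ on $[n,n+1]$, and let $t_2$ be the first later time at which $S=S_{t_1}-d$. Lemma A.1(iii) gives $D^d_{t_1}=0$. For all large $n$ these dates lie in the explicit phase, and Proposition 1 gives $y_{t_1}-y_{t_2}=\int_0^d\varphi\,dv$. Thus the paths determine this integral for every $d$, and its right derivative is $\varphi$. The same argument applies to $\varphi_i$.

(ii) On $(w_*,w_i)$ we have $\varphi>0$ and $\varphi_i=\theta_i\varphi$. The difference $\varphi_i-\theta_i\varphi$ is zero before $w_i$ and equals $\rho_i/\gamma_i>0$ from $w_i$ on. These facts give the first three formulas, and the last is (7).

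(iii) Here $\bar\varphi=1/\hat\gamma$. By (7) and Lemma 1(ii), $\pi(w_i\le w)=F(\mathcal L_{1-\theta\varphi}(w))$. Substitution in (8) gives (13). Since $\mathcal L_{1-\theta\varphi}$ maps onto $[1,\infty)$, the function $\varphi$ determines $F$.

Conversely, let $\varphi$ belong to the stated class. By Lemma 1(ii), formula (13) defines a distribution function $F$ with compact support in $(1,\infty)$. It is realized by the costs $\alpha=0$ and $\beta=(L-1)/\delta$. The given $\varphi$ solves (7) and (8) for this population, so by Theorem 1 it is the response function. ∎
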